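# Fair Community Detection in Heterogeneous Graphical Models: Limits of Semidefinite Programs on Polynomials of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair communities are often estimated by a semidefinite program (SDP) with demographic parity constraints. Its input is seldom a signal plus homogeneous noise. Demographic homophily changes the variances of the edges, and in a graphical model one sees only a sample covariance matrix, which is a nonlinear function of the graph and the sampling noise. This paper determines the asymptotic value of a $p$-dimensional SDP whose objective is an arbitrary noncommutative polynomial in Gaussian and deterministic matrices. The program may have $p^{1+o(1)}$ arbitrary linear constraints, together with entrywise nonnegativity. For the fair elliptope with finitely many node types, the value converges to a variational formula that does not involve $p$. We deduce exact limits and sharp recovery thresholds for the fair SDP, both when the graph is known and when only a proportional number of samples is available.

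## 1 Introduction

Ataee Tarzanagh, Balzano and Hero [1] proposed to detect communities in graphical models subject to demographic parity, by optimizing over a semidefinite relaxation of the fair partitions. Their experiments use a block model in which demographic groups influence the edges more strongly than communities do. The data are either the graph itself or a number of samples comparable to the number of nodes. Their theory concerns consistency. It does not say when the relaxation begins to find the communities, how accurate it then is, or what the fairness constraint costs.

Such questions are well understood for spectral methods. Free probability gives the largest eigenvalue of any polynomial in Gaussian matrices [10, 11], which covers unequal variances, sample covariance matrices and their compositions. The largest eigenvalue is the SDP with one constraint. The fair SDP has at least $p$ constraints, and its optimal multipliers depend on the noise, so they cannot be treated as free from it. Gaussian comparison inequalities do not apply either, since the objective need not be a Gaussian process.

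We prove a limit theorem for this setting. The main results are the following.

- **A reduction for polynomial noise.** Each Gaussian matrix can be replaced by $ZU^\top+UZ^\top$, where $Z$ is a thin Gaussian matrix and $U$ is an orthonormal frame chosen by the optimizer (Theorem 1). This covers the relaxation of [1] with any system of overlapping groups.
- **A dimension-free formula.** With finitely many node types, the value converges to an optimization problem over Gaussian Hilbert spaces (Theorem 2). Its derivatives give the block averages of the estimator.
- **Exact limits and thresholds.** We make the formula explicit for known and unknown graphs (Theorems 3 and 4). We then find the threshold at which the estimator becomes informative, including when the true communities are not fair (Corollary 5).

Section 2 sets up the problem, Section 3 states the general theorems, and Section 4 applies them. Section 5 concludes. All proofs are in the Appendix.

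**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The all-ones matrix is $J$. A GOE matrix is symmetric, with independent $N(0,1/p)$ entries above the diagonal and $N(0,2/p)$ entries on it. A *standard* matrix has $p$ rows and independent $N(0,1/p)$ entries. "W.h.p." means with probability tending to one as $p\to\infty$.

## 2 Fair Semidefinite Programs with Polynomial Noise

### 2.1 Model Framework

Let $W=(W_1,\dots,W_k)$ be independent GOE matrices and $M=(M_1,\dots,M_l)$ deterministic $p\times p$ matrices. Fix a real self-adjoint noncommutative polynomial $\mathcal P$ in the letters $W_i,M_j,M_j^\top$, and put $X(W)=\mathcal P(W,M)$. We study

$$\Phi=\max_{\rho\in\mathcal K}\langle X(W),\rho\rangle,$$

$$\mathcal K=\{\rho\succeq0:\ \operatorname{tr}\rho=1,\ \langle B_i,\rho\rangle\le0\ (i\le m),\ \langle F_j,\rho\rangle\le1\ (j\le N)\},$$

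where the $B_i$ and $F_j$ are deterministic and symmetric. Since the trace is fixed, any affine equation can be written as two constraints of the first kind.

**Assumption A.** There is a constant $L\ge1$ such that:

- **(A1)** $\|M_j\|\le L$ for all $j$.
- **(A2)** $m\le p^{1+o(1)}$ and $N\le p^L$.
- **(A3)** Every $F_j$ is positive semidefinite, and some $\rho^\circ\in\mathcal K$ satisfies $\langle F_j,\rho^\circ\rangle\le1-1/L$ for all $j$.

No conditioning or strict feasibility is required of the $B_i$.

**Example.** With exact parity, the relaxation of [1] is

$$\{Q\succeq0:\ q_{ii}=1,\ q_{ij}\ge0,\ A_1Q=0\},\tag{1}$$

where $A_1$ encodes the groups and $A_1J=0$. Put $\rho=Q/p$. Parity is then the single constraint $\langle A_1^\top A_1,\rho\rangle\le0$. Nonnegativity is given by $F_{ij}=\frac p2(e_i-e_j)(e_i-e_j)^\top$. So (A2) and (A3) hold, with $\rho^\circ=J/p$, whatever the number, sizes and overlaps of the groups.

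### 2.2 The Auxiliary Problem

Let $\mathcal W$ be the set of words of length at most $\deg\mathcal P$ in the letters above, including the empty word. For $U\in\mathbb R^{p\times r}$ with $U^\top U=I$, define

$$\operatorname{leak}(W,U,\rho)=\sum_{w\in\mathcal W}\|(I-UU^\top)\,w(W)\,\rho^{1/2}\|_F .$$

The leak is small when the evaluation of the objective at $\rho$ stays close to the range of $U$. Let $Z_1,\dots,Z_k$ be independent standard $p\times r$ matrices, and set

$$W_i^U=Z_iU^\top+UZ_i^\top,$$

$$\Psi_r(\eta)=\sup\{\langle X(W^U),\rho\rangle:\ \rho\in\mathcal K,\ U^\top U=I_r,\ \operatorname{leak}(W^U,U,\rho)\le\eta\}.$$

The frame $U$ may depend on $Z$ in any way.

### 2.3 Related Work

**Fair and convex community detection.** Consistency of fair spectral clustering is proved in [2, 3], and fair SDPs are proposed in [1, 4]. Error bounds for SDPs without fairness appear in [5, 6]. For homogeneous noise and a unit diagonal, Montanari and Sen [7] located the detection threshold. The proof of Corollary 5 uses a perturbation like theirs. In the same setting, Javanmard, Montanari and Ricci-Tersenghi [8] predicted the error above the threshold by the cavity method. Musipatla, O'Donnell, Schramm and Wu [9] computed the basic SDP value for polynomials in random signed permutation matrices, without a planted signal.

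**Random matrices and exact asymptotics.** Extreme eigenvalues of polynomials are treated in [10, 11]. They are described by Lehner's formula [12], whose semidefinite structure is studied in [13]. The convex Gaussian min-max theorem [14], and its recent version for matrix variables [15], concern objectives that are linear in the Gaussian matrix.

**Methods.** We use Gaussian conditioning [16], matrix exponential smoothing [17], and the Maurey–Pisier rotation [18]. The auxiliary matrices are a form of quiet planting [19]. Lemma 10 is an online use of concentration of measure, in the spirit of [20]. Lemma 11 rests on the universality of Toeplitz–Pimsner algebras [21, 22].

## 3 Large Sample Properties

### 3.1 Arbitrary Constraints

**Theorem 1.** *Suppose Assumption A holds, and fix $\eta\in(0,1)$ and $c>0$. There is a constant $C$, depending only on $\mathcal P$ and $L$, such that:*

1. *If $1\le r\le p^{1-c}$, then $\Psi_r(\eta)\le\Phi+C\eta$ w.h.p.*
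2. *If $p^{4/5}\le r\le p^{1-c}$, then $\Phi\le\Psi_r(\eta)+\eta$ w.h.p.*

Convexity of $\mathcal K$ alone does not suffice. Take $X=W_1$, and let $\mathcal K$ be the convex hull of the matrices $\sigma\sigma^\top/p$ with $\sigma\in\{\pm1\}^p$. Then $\Phi$ tends to twice the Parisi constant, about $1.526$. Taking $\sigma$ to be the signs of the first column of $Z_1$ gives an auxiliary value of $2\sqrt{2/\pi}\approx1.596$.

The proof finds a nearly optimal dual certificate from $p^{o(1)}$ matrix–vector products. It then couples those products with a given auxiliary solution, so that the certificate also bounds that solution.

### 3.2 Finitely Many Node Types

Suppose each node $i$ has a type $t(i)$ in a fixed finite set, recording for instance its community and its groups. Assume the type proportions converge to a positive probability vector $\pi$. Each $M_j$ is either $\operatorname{diag}(f(t(i)))$ or $(\kappa(t(i),t(i'))/p)_{i,i'}$, for a fixed function $f$ or kernel $\kappa$. We denote the second matrix by $\kappa/p$.

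The groups $\mathcal D_1,\dots,\mathcal D_H$ are unions of types and may overlap. The *fair elliptope* is

$$\mathcal E=\{Q\succeq0:\ q_{ii}=1,\ Q\mathbf 1_{\mathcal D_h}=0\ \text{for all }h\}.$$

When the groups partition the nodes, $\mathcal E$ is the relaxation (1) for two balanced communities. Precisely, it is the image under $Q\mapsto2Q-J$ of the part of (1) where $Q\mathbf 1=\frac p2\mathbf 1$.

Consider a probability space that carries a type $t\sim\pi$ and has a separable real $L^2$ space. The matrices $M_j$ correspond to the operators $u\mapsto f(t)u$ and $u\mapsto\mathbb E'[\kappa(t,t')u']$ on $L^2$, where primes denote an independent copy. A *Gaussian frame* is a tuple of linear maps $\ell_1,\dots,\ell_k:L^2\to L^2$ such that the variables $\ell_iu$ are centered, jointly Gaussian and independent of $t$, with

$$\mathbb E[(\ell_iu)(\ell_jv)]=\delta_{ij}\,\mathbb E[uv].$$

A *fair spin* is a random unit vector $v\in\mathbb R^q$, for some finite $q$, with $\mathbb E[v\mathbf 1_{\mathcal D_h}]=0$ for all $h$.

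**Theorem 2.** *For $\mathcal K=\mathcal E/p$, the value $\Phi$ converges in probability to*

$$\varphi(\mathcal P)=\sup\ \sum_{a=1}^q\big\langle v_a,\ \mathcal P(\ell+\ell^*,M)\,v_a\big\rangle_{L^2},\tag{2}$$

*where the supremum is over probability spaces, Gaussian frames and fair spins.*

The formula also describes any maximizer $\widehat Q$. Let $\kappa'$ be a symmetric kernel, and suppose the convex function $s\mapsto\varphi(\mathcal P+s\kappa'/p)$ is differentiable at $0$. Comparing the optimal values at $0$ and $\pm s$ shows that $p^{-2}\sum_{i,j}\kappa'(t(i),t(j))\,\widehat q_{ij}$ converges in probability to that derivative.

## 4 Fair Community Detection

In this section $\Phi=p^{-1}\max_{Q\in\mathcal E}\langle X,Q\rangle$, and $\widehat Q$ is any maximizer. All kernels are symmetric.

### 4.1 The Known Graph Setting

Let $A$ be the adjacency matrix of a graph with independent edges of probability

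$$\tfrac dp\,\Delta(t(i),t(j))+\tfrac{\sqrt d}p\,\kappa(t(i),t(j)),\qquad d\to\infty,\quad d=o(p).$$

The kernel $\Delta\ge0$ is the demographic effect. We assume that each $\Delta(t,\cdot)$ lies in the span of the group indicators, and that $\bar d(t)=\mathbb E'\Delta(t,t')>0$. We do not assume that $\Delta$ is positive semidefinite. The kernel $\kappa$ carries the communities, which may be of any number and sizes and need not be fair.

**Theorem 3.** *For $X=A/\sqrt d$, the value $\Phi$ converges in probability to*

$$\sup\ \big\{\mathbb E[\kappa(t,t')\langle v,v'\rangle]+2\,\mathbb E\langle v,\zeta\rangle\big\}.$$

*The supremum is over the laws of $(t,v,\zeta)$ in which $v$ is a fair spin and, given $t$, the vector $\zeta$ is centered Gaussian with covariance $\mathbb E'[\Delta(t,t')v'v'^\top]$.*

### 4.2 The Unknown Graph Setting

Now let the edge probabilities be $\frac dp\Delta(t(i),t(j))$ for an arbitrary kernel $\Delta\ge0$, with $d/\log p\to\infty$. The precision matrix is $\Theta=I-\theta A/d$, where the operator $I-\theta\Delta$ on $L^2$ is positive definite. Define the kernel $\kappa$ by $(I-\theta\Delta)^{-1}=I+\kappa$. We observe $n$ independent samples from $N(0,\Theta^{-1})$, with $p/n\to\gamma\in(0,\infty)$.

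**Theorem 4.** *If $X$ is the sample covariance matrix, then $\Phi$ converges in probability to*

$$\sup\ \big\|\Gamma+\sqrt\gamma\,\mathbb E[gv^\top]\big\|_F^2 .$$

*The supremum is over fair spins $v$, standard Gaussian vectors $g$ of any finite dimension that are independent of $t$, and matrices $\Gamma$ with $\Gamma^\top\Gamma=\mathbb E[vv^\top]+\mathbb E[\kappa(t,t')vv'^\top]$.*

Both theorems remain true when $\kappa'/p$ is added to $X$ and $\mathbb E[\kappa'(t,t')\langle v,v'\rangle]$ is added inside the supremum. The proofs are the same.

**Remark.** Theorem 2 also applies when the randomness of the graph does not vanish in operator norm. Suppose $\Theta$ is a polynomial in $W$ and $M$, as it is for Gaussian edge weights with block means and variances. Assume that, for some $\delta>0$, $\Theta\succeq\delta I$ whenever the $W_i$ are self-adjoint operators of norm at most $2+\delta$. Then $\Theta^{-1/2}$ is a uniform limit of polynomials. So, with the embedding of Appendix A.6, (2) gives the limit for the sample covariance matrix when both sources of noise are present.

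### 4.3 Sharp Thresholds

Put $\omega(t)=\sqrt{\bar d(t)}$ in the setting of Section 4.1, and $\omega(t)=\sqrt\gamma$ in that of Section 4.2. Define

$$\Lambda=\max\big\{\mathbb E[\kappa(t,t')f(t)f(t')]:\ \mathbb E[\omega f^2]\le1,\ \mathbb E[f\mathbf 1_{\mathcal D_h}]=0\text{ for all }h\big\}.$$

We measure the information in $\widehat Q$ by $\mathcal O=p^{-2}\sum_{t(i)=t(j)}\widehat q_{ij}$. Since $\widehat Q\succeq0$, this tends to zero exactly when all block averages of $\widehat Q$ do.

**Corollary 5.** *In both settings, $\mathcal O\to0$ in probability if $\Lambda<1$. If $\Lambda>1$, then $\mathcal O$ exceeds a positive constant w.h.p.*

For example, take a known graph whose nodes are partitioned into groups with proportions $\pi_h$ and relative degrees $\bar d_h$. Let there be two communities $\sigma=\pm1$, with $\kappa=\lambda\sigma\sigma'$ and $\lambda>0$. Let $u_h$ be the mean of $\sigma$ in group $h$. The Cauchy–Schwarz inequality gives

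$$\Lambda=\lambda\sum_h\frac{\pi_h(1-u_h^2)}{\sqrt{\bar d_h}} .$$

Thus parity discards the fraction $u_h^2$ of the signal in group $h$, and each group is weighted by the inverse square root of its degree.

## 5 Conclusion

We have determined the asymptotic value of SDPs with polynomial noise and a nearly linear number of constraints, and derived exact limits and thresholds for fair community detection. The results have several limitations:

- They concern the semidefinite program. They do not cover the joint $\ell_1$-penalized estimator or the Ising model of [1].
- Noise that enters nonlinearly must be Gaussian or negligible in operator norm.
- Entrywise nonnegativity is covered by Theorem 1 but not by Theorem 2.
- The limit formulas are suprema over the spin dimension. We do not reduce them to finitely many scalar equations.

## Appendix

- Appendix A.1 contains preliminaries.
- Appendix A.2 constructs dual certificates from few queries.
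- Appendices A.3 and A.4 prove Theorem 1.
- Appendix A.5 proves Theorem 2.
- Appendix A.6 proves the results of Section 4.

### A.1 Preliminaries

Call a tuple of self-adjoint operators *tame* if all its norms are at most $11$. Adding a constant to $\mathcal P$ shifts $\Phi$ and $\Psi_r$ equally. So we may assume that $I\preceq X(W)\preceq L_0I$ for all tame $W$, where $L_0$ depends only on $\mathcal P$ and $L$.

The event $\max_i\|W_i\|\le3$ has probability $1-e^{-\Omega(p)}$. On it, $\Phi$ is Lipschitz in the Frobenius norm. By Gaussian concentration, $\Phi-\mu_p\to0$ in probability, where $\mu_p$ is a median of $\Phi$. It therefore suffices to compare $\Psi_r$ with $\mu_p$. We write $h(A)=\max_{\rho\in\mathcal K}\langle A,\rho\rangle$.

**Lemma 6.** *Let $W$ and $\widetilde W$ be tame, with $\operatorname{leak}(W,U,\rho)\le\eta$ and $\|(W_i-\widetilde W_i)U\|\le\delta$ for all $i$. Then $\|(w(W)-w(\widetilde W))\rho^{1/2}\|_F\le C(\eta+\delta)$ for all $w\in\mathcal W$. In particular, the two leaks, and the two objectives at $\rho$, differ by at most $C(\eta+\delta)$. The operators may act on any Hilbert space containing $\mathbb R^p$.*

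*Proof.* Write $w=xw'$ with $x$ a letter. Then

$$w(W)-w(\widetilde W)=(x-\tilde x)w'(W)+\tilde x\,(w'(W)-w'(\widetilde W)).$$

Split $w'(W)\rho^{1/2}$ along the range of $U$ and its complement, and induct on the length of $w$. ∎

A *query* is a vector $v$, and its answer is $(W_1v,\dots,W_kv)$. We may assume that an adaptive procedure makes a fixed number $T$ of orthonormal queries $v_1,\dots,v_T$. Let $S=[v_1,\dots,v_T]$. Let $\Pi_j$ project onto the complement of $v_1,\dots,v_j$, and put $\Pi=\Pi_T$.

**Lemma 7.** *For a deterministic procedure, there are independent standard $p\times T$ matrices $G_i$ and GOE matrices $W_i'$ with the following properties. The query $v_j$ depends only on the first $j-1$ columns of $G=(G_i)$. Moreover $W_i=W_i^0+\Pi W_i'\Pi$, where $W_i^0$ is a function of $G$ and*

$$\mathbb E\|W_i^0-G_iS^\top-SG_i^\top\|\le C\sqrt{T/p}.$$

*Proof.* By rotational invariance and induction, given the first $j$ answers, the compression of $W_i$ to the range of $\Pi_j$ is that of a fresh GOE matrix. So, with $g_{ij}$ the columns of $G_i$, we may take

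$$W_i^0=\sum_j\big(\Pi_jg_{ij}v_j^\top+v_jg_{ij}^\top\Pi_j+\sqrt2\,\langle g_{ij},v_j\rangle v_jv_j^\top\big).$$

The error is at most a constant times the norm of the triangular matrix $(\langle g_{ij},v_{j'}\rangle)_{j'\le j}$, whose entries are independent $N(0,1/p)$. ∎

The next lemma is the only place where (A2) and (A3) are used.

**Lemma 8.** *Fix $\varepsilon\in(0,1)$. There is a set $\mathcal N$ of matrices $A\succeq\varepsilon I$, with $\log|\mathcal N|\le p^{1+o(1)}$, such that for every $0\preceq Y\preceq L_0I$ some $A\in\mathcal N$ satisfies $A\succeq Y$ and $h(A)\le h(Y)+5\varepsilon$.*

*Proof.* By Sion's minimax theorem on the set of trace-one positive semidefinite matrices, there are $y_0\in\mathbb R$ and $y_i,z_j\ge0$ with

$$A:=y_0I+\sum_iy_iB_i+\sum_jz_jF_j\succeq Y+2\varepsilon I,\qquad y_0+\sum_jz_j\le h(Y)+3\varepsilon.$$

Pairing with $\rho^\circ$ gives $y_0+(1-1/L)\sum z_j\ge0$. Hence $\sum z_j\le L(L_0+3)$.

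By [23, Theorem 3], a sum $R$ of positive semidefinite $\nu\times\nu$ matrices has a nonnegative reweighting with $O(\nu/\delta^2)$ terms that lies between $R$ and $(1+\delta)R$. Apply this to the matrices $z_j(F_j\oplus1)$. We may then assume that $z$ has $O_\varepsilon(p)$ nonzero entries, that $A\succeq Y+2\varepsilon I$, and that $h(A)\le h(Y)+4\varepsilon$.

Put $\varepsilon'=\varepsilon/(L_0+2)^2$. Classify the matrices $A$ so obtained by the support of $z$, by $\lfloor h(A)/\varepsilon\rfloor$, and by the position of each entry of $A^{-1}$ in a grid of mesh $\varepsilon'/p$ in $[-1/\varepsilon,1/\varepsilon]$.

There are $e^{O_\varepsilon(p\log p)}$ supports. For a fixed support, Cramer's rule shows that the positions are determined by the signs of $O_\varepsilon(p^3)$ polynomials of degree at most $p$ in $m+O_\varepsilon(p)$ variables. Any $s$ polynomials of degree at most $D$ in $\nu$ variables have at most $(CsD)^\nu$ sign patterns [24]. So there are at most $\exp(p^{1+o(1)})$ classes. Let $\mathcal N$ contain one member of each.

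The representative $A'$ of $A$ satisfies $h(A')\le h(A)+\varepsilon$ and

$$A'^{-1}\preceq(Y+2\varepsilon I)^{-1}+\varepsilon'I\preceq(Y+\varepsilon I)^{-1}.\qquad∎$$

### A.2 Dual Certificates from Few Queries

The matrices in $\mathcal N$ may be very large, but their inverses are bounded. We therefore optimize over the inverses. Write $X=X(W)$ and $\beta=\log^2p$. For $0\preceq K\preceq I/\varepsilon$ and tame $W$, put

$$f(K)=\beta^{-1}\log\operatorname{tr}e^{\beta(K-X^{-1})},\qquad \rho(K)=\nabla f(K)=\frac{e^{\beta(K-X^{-1})}}{\operatorname{tr}e^{\beta(K-X^{-1})}} .$$

For other $W$, put $\rho(K)=I/p$.

We shall use the following *sampling step*. Given $K$ and a vector $g$, a polylogarithmic number of queries ensures, for tame $W$, that the span of the queries contains a vector within $\|g\|/p$ of

$$w(W)X^{-1}\rho(K)^{1/2}g\qquad\text{for each }w\in\mathcal W.\tag{3}$$

Indeed, the normalizing trace is a scalar and is at least $e^{-\beta}$. The Neumann series for $X^{-1}$ and the Taylor series for the exponential, each truncated at degree $O_\varepsilon(\beta)$, approximate the unnormalized matrix to within $e^{-\beta}/p$.

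**Lemma 9.** *Let $b=b_p$ be such that $\mathcal N_b=\{A\in\mathcal N:h(A)\le b\}$ is nonempty. There is a randomized procedure with $p^{o(1)}$ queries that outputs $\widehat A\in\operatorname{conv}\mathcal N_b$ and matrices $0\preceq K_j\preceq I/\varepsilon$, $0\le j<\lceil\log^4p\rceil$, such that*

$$\lambda_{\max}(\widehat A^{-1}-X^{-1})\le\min_{A\in\mathcal N_b}\max_j\,\langle A^{-1}-X^{-1},\rho(K_j)\rangle+o_P(1).$$

*Proof.* Let $\mathcal I=\{A^{-1}:A\in\mathcal N_b\}$ and choose $K_0\in\mathcal I$. Put $s=\log^{-3}p$ and $q=\lceil(1+p^{-1}\log|\mathcal N|)^4\log^{64}p\rceil$. In this proof, constants may depend on $\varepsilon$.

*The procedure.* At stage $j$, write $\rho_j=\rho(K_j)$. Perform the sampling step for $K_j$ and $q$ fresh vectors $g_a\sim N(0,I_p)$. Let $\mathcal F$ be all the information available afterwards. Choose $K'\in\mathcal I$ minimizing $\langle K',\mathbb E[\rho_j\mid\mathcal F]\rangle$, and set $K_{j+1}=(1-s)K_j+sK'$.

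*The conditional mean is accurate.* We claim that

$$\delta_j=\max_{K\in\mathcal I}|\langle K,\rho_j-\mathbb E[\rho_j\mid\mathcal F]\rangle|\quad\text{satisfies}\quad\mathbb E\delta_j\le C\log^{-6}p.\tag{4}$$

Let $\Pi$ project onto the complement of the queries made so far, and put $\xi=\max_{w\in\mathcal W}\|\Pi wX^{-1}\rho_j^{1/2}\|$. The matrix $\hat\rho=q^{-1}\sum_a\rho_j^{1/2}g_ag_a^\top\rho_j^{1/2}$ satisfies $\mathbb E\|\hat\rho-\rho_j\|_F^2\le2/q$. For tame $W$, (3) gives

$$\xi^2\le C\|\hat\rho-\rho_j\|_F+\frac1{qp^2}\sum_a\|g_a\|^2.$$

Hence $\mathbb E[\xi^{1/2};\,W\text{ tame}]\le Cq^{-1/8}$.

By Duhamel's formula, the gradient of $\langle K,\rho_j\rangle$ with respect to $\Pi W_i\Pi$, with $K_j$ held fixed, is a bounded linear combination of the matrices

$$\beta\int_0^1\Pi wX^{-1}\rho_j^{\,x}\big(K-\langle K,\rho_j\rangle I\big)\rho_j^{1-x}X^{-1}w'^\top\Pi\,dx,\qquad w,w'\in\mathcal W.$$

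The integrand has trace norm at most $C$, by Hölder's inequality. It has operator norm at most $C\xi$, because one of the two exponents is at least $1/2$. So the gradient has Frobenius norm at most $C\beta\xi^{1/2}$.

Given $\mathcal F$, we have $W=W^0+\Pi W'\Pi$, where $W^0=W-\Pi W\Pi$ is known and $W'$ is fresh. Take an independent copy $W''$ of $W'$ and set

$$W(\vartheta)=W^0+\Pi(W'\cos\vartheta+W''\sin\vartheta)\Pi,\qquad0\le\vartheta\le\pi/2.$$

Given $\mathcal F$, each $W(\vartheta)$ has the law of $W$ and is independent of its derivative in $\vartheta$. If both endpoints have norms at most $3$, the whole path has norms at most $6+3\sqrt2<11$.

By Jensen's inequality, $\mathbb E\delta_j$ is at most the expected maximum over $K$ of the absolute change of $\langle K,\rho_j\rangle$ along the path. Integrate the derivative, and apply the Gaussian maximal inequality conditionally on $\mathcal F$ and $W(\vartheta)$. This gives

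$$\mathbb E\delta_j\le e^{-\Omega(p)}+C\beta q^{-1/8}\sqrt{p^{-1}\log(2|\mathcal N|)},$$

which proves (4). In particular, $\max_j\delta_j=o_P(1)$.

*Convergence.* The second derivative of $f$ in a direction $D$ is at most $\beta\|D\|^2$. Also $f(K_j)\le\langle K_j-X^{-1},\rho_j\rangle+1/\log p$, since the entropy of $\rho_j$ is at most $\log p$. So for every $K\in\mathcal I$,

$$f(K_{j+1})\le(1-s)f(K_j)+s\big(\langle K-X^{-1},\rho_j\rangle+2\delta_j+C/\log p\big).$$

Iterating bounds $f$ at the final iterate $\widehat K$ by the right side in the lemma. Also $\lambda_{\max}(\widehat K-X^{-1})\le f(\widehat K)$.

Finally, $\widehat K$ is a convex combination of inverses of members of $\mathcal N_b$. Let $\widehat A$ be the same combination of those members. By operator convexity of the inverse, $\widehat A^{-1}\preceq\widehat K$. ∎

### A.3 Proof of Theorem 1, Part 2

Fix a small $\varepsilon$ and put $b=\mu_p-\varepsilon$. Run the procedure of Lemma 9. Then perform the sampling step for every $K_j$, with $q=\lceil p^{3/4}\rceil$ fresh vectors $g_a\sim N(0,I_p)$. Let $S$ be the frame of all queries, and put

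$$X_S=XS(S^\top XS)^{-1}S^\top X\preceq X .$$

We claim that w.h.p. no $A\in\mathcal N_b$ satisfies $A\succeq X_S$. If $\mathcal N_b$ is empty, we make one arbitrary query and the claim is trivial.

Put $\rho_j=\rho(K_j)$ and $\hat\rho_j=q^{-1}\sum_a\rho_j^{1/2}g_ag_a^\top\rho_j^{1/2}$. We first show that

$$\max_{j,\ A\in\mathcal N}|\langle A^{-1}-X^{-1},\hat\rho_j-\rho_j\rangle|=o_P(1).\tag{5}$$

Condition on $W$ and the $K_j$. Write $D=A^{-1}-X^{-1}$ and $E=q^{-1}\sum_a g_ag_a^\top-I$. The quantity to bound is $\langle\rho_j^{1/2}D\rho_j^{1/2},E\rangle$. Split $\rho_j^{1/2}=R_1+R_2$, where $R_1$ keeps the top $\lceil p^{2/3}\rceil$ eigenvalues. Then $\|R_2\|\le p^{-1/3}$.

The matrix $R_1DR_1$ has bounded trace norm. The compression of $E$ to the range of $R_1$ has norm $O(p^{-1/24})$ w.h.p., for all $j$. The remaining terms have Frobenius norm $O_\varepsilon(p^{-1/3})$. By the Hanson–Wright inequality, their inner product with $E$ exceeds $1/\log p$ in absolute value with probability at most $\exp(-p^{13/12-o(1)})$. A union bound proves (5).

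Suppose that $A\in\mathcal N_b$ and $A\succeq X_S$. For $y$ in the range of $S$ we have $Xy=X_Sy$. Since $X_SA^{-1}X_S\preceq X_S$, it follows that

$$(Xy)^\top(A^{-1}-X^{-1})(Xy)\le0 .$$

By (3) for the empty word, together with (5), we get $\max_j\langle A^{-1}-X^{-1},\rho_j\rangle\le o_P(1)$. Lemma 9 now gives $X\preceq(1+o_P(1))\widehat A$, and so $\Phi\le\mu_p-\varepsilon+o_P(1)$. This has vanishing probability, which proves the claim.

By the claim and Lemma 8, w.h.p. some $\rho\in\mathcal K$ satisfies $\langle X_S,\rho\rangle\ge\mu_p-6\varepsilon$. For every $u$,

$$u^\top(X-X_S)u=\min_{y\in\operatorname{range}S}(u-y)^\top X(u-y)\ge\|(I-SS^\top)u\|^2.$$

Since $\langle X,\rho\rangle\le\mu_p+\varepsilon$ w.h.p., we obtain $\|(I-SS^\top)\rho^{1/2}\|_F^2\le7\varepsilon$.

Continue querying until the span contains the columns of $w(W)S$ for all $w\in\mathcal W$. This takes $p^{3/4+o(1)}$ queries in total. Pad them to a frame $U$ of exactly $r$ queries. Then $\operatorname{leak}(W,U,\rho)\le C\sqrt\varepsilon$.

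Apply Lemma 7 conditionally on the internal randomness of the procedure, and take $Z=G$. It gives $\|(W_i-W_i^U)U\|=o_P(1)$. By Lemma 6, w.h.p. $\operatorname{leak}(W^U,U,\rho)\le C\sqrt\varepsilon$ and $\langle X(W^U),\rho\rangle\ge\mu_p-C\sqrt\varepsilon$. Choose $\varepsilon$ with $C\sqrt\varepsilon<\eta/2$. ∎

### A.4 Proof of Theorem 1, Part 1

The first lemma steers a run of the procedure into any event of probability at least $1/2$, with exponentially small chance of a large correction. By the $j$th column of a tuple of $p\times T$ matrices we mean the tuple of their $j$th columns.

**Lemma 10.** *Let $T=p^{o(1)}$, let $Y$ be a tuple of $k$ independent standard $p\times T$ matrices, and suppose $\mathbb P(Y\in\mathcal G)\ge1/2$. There is a map $\chi$ with values in $\mathcal G$, whose $j$th column depends only on the first $j$ columns of its argument, such that*

$$\mathbb P\big(\|\chi(Y)-Y\|_F>1/\log p\big)\le\exp(-p^{1-o(1)}).$$

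*Proof.* Call a sequence of $j$ columns *admissible* if, given these first columns, $\mathcal G$ has probability at least $(T+1-j)/(2T+2)$. The empty sequence is admissible, and admissible sequences of length $T$ lie in $\mathcal G$. An admissible sequence remains admissible for a set of next columns of probability at least $1/(2T+2)$.

Choose the next column measurably in this set, within $1/(T\log p)$ of the corresponding column of $Y$ whenever this is possible. By Gaussian concentration, it is impossible with conditional probability at most $(2T+2)\exp(-p/(4T^2\log^2p))$. Sum over the columns. ∎

The second lemma transfers polynomial inequalities from GOE matrices to other operators.

**Lemma 11.** *Let $\mathcal Q$ be a fixed self-adjoint polynomial, and $B$ a tuple of fixed length of uniformly bounded deterministic $p\times p$ matrices. Suppose $\mathbb P(\mathcal Q(W,B)\preceq\delta_pI)\ge1/2$ with $\delta_p\to0$. Let $\mathcal H_p$ be a Hilbert space with a unital $*$-representation of the $p\times p$ matrices. Let $\ell_1,\dots,\ell_k$ be operators on $\mathcal H_p$ such that*

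$$\big\|\ell_i^*\,w\,\ell_j-\delta_{ij}\,(p^{-1}\operatorname{tr}w)\,I\big\|\to0\tag{6}$$

*for every word $w$ in $B$ and $B^\top$. Then $\mathcal Q(\ell+\ell^*,B)\preceq o(1)I$.*

*Proof.* We work over $\mathbb C$. It suffices to prove the conclusion along each free ultrafilter. Let $\mathfrak B$ be the unital C\*-algebra generated by $B$ in the norm ultraproduct of the matrix algebras. Let $\tau=\lim p^{-1}\operatorname{tr}$, a state on $\mathfrak B$.

Form the Fock module of the Hilbert bimodule $L^2(\mathfrak B,\tau)^k\otimes\mathfrak B$, with vacuum $\Omega$. Its creation operators $\lambda_i$ satisfy

$$\lambda_i^*b\lambda_j=\delta_{ij}\tau(b)\qquad(b\in\mathfrak B).\tag{7}$$

The Fock representation of the Toeplitz algebra of a Hilbert bimodule is faithful [21], even when the left action is not injective [22]. Thus the C\*-algebra generated by $\mathfrak B$ and the $\lambda_i$ is universal for the relations (7).

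Put $s_i=\lambda_i+\lambda_i^*$ and $\mathsf E(y)=\langle\Omega,y\Omega\rangle\in\mathfrak B$. For a monomial $y$, we have the semicircular recursion [25]

$$\mathsf E(s_iy)=\sum_{y=y_1s_iy_2}\tau(\mathsf Ey_1)\,\mathsf E(y_2).$$

Gaussian integration by parts gives

$$\mathbb E[W_iy]=\sum_{y=y_1W_iy_2}\mathbb E\big[(p^{-1}\operatorname{tr}y_1)\,y_2+p^{-1}y_1^\top y_2\big].$$

All moments of $\|W_i\|$ are bounded, and normalized traces have vanishing variance by the Poincaré inequality. By induction on the degree, the sequence $\mathbb E\,y(W,B)$ represents $\mathsf E\,y(s,B)$ in the ultraproduct, for every polynomial $y$.

By concentration and the hypothesis, $\mathcal Q(W,B)\preceq o_P(1)I$. Hence $\mathbb E[y^*\mathcal Qy]\preceq o(1)I$, and therefore $\langle y\Omega,\mathcal Q(s,B)y\Omega\rangle\le0$, for every polynomial $y$. The vectors $y(s,B)\Omega$ are dense in the Fock module, by induction on the tensor level. So $\mathcal Q(s,B)\le0$.

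By (6), the $\ell_i$ satisfy (7) in the ultraproduct of the algebras of bounded operators on $\mathcal H_p$. Universality gives a $*$-homomorphism that sends $\lambda_i$ to $\ell_i$ and $B$ to $B$. It preserves positivity. ∎

We now prove part 1, taking $\varepsilon=\eta$ and $b=\mu_p+6\varepsilon$.

*Step 1: the certificate.* By Lemma 8, w.h.p. some $A\in\mathcal N_b$ dominates $X$. Lemma 9 then gives $\widehat A^{-1}\preceq X^{-1}+o_P(1)I$, that is,

$$X\widehat A^{-1}X-X\preceq o_P(1)I .\tag{8}$$

Fix the internal randomness of the procedure so that (8) still holds. Apply Lemma 7 to its $T=p^{o(1)}$ queries. Now $S$, $\Pi$ and $\widehat A$ are functions of $G$.

Inequality (8) persists when $W_i$ is replaced by $G_iS^\top+SG_i^\top+\Pi W_i'\Pi$. Its left side is then a fixed polynomial $\mathcal Q(W',B(G))$, where

$$B(G)=\big(M,\ \widehat A^{-1},\ \Pi,\ (G_iS^\top)_i\big).$$

For a suitable $\delta_p\to0$, the set

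$$\mathcal G=\big\{G:\ \max_i\|G_i\|\le2,\ \ \mathbb P_{W'}(\mathcal Q(W',B(G))\preceq\delta_pI)\ge1/2\big\}$$

has probability tending to one. Let $\chi$ be the map given by Lemma 10.

*Step 2: the coupling.* We may assume that the auxiliary problem is feasible. Let $(U,\rho)$ be a maximizer, chosen as a function of $Z$. Take further independent standard $p\times T$ matrices $Z_i'$, and put $\Xi_i=[Z_i,Z_i']$. We build a run of the procedure one query at a time. At time $j$:

1. The columns of $G$ built so far determine $v_j$.
2. Choose a unit vector $u_j'$, orthogonal to $U,u_1',\dots,u_{j-1}'$, so that $v_j$ lies in the span of $U,u_1',\dots,u_j'$. Let $o_j\in\mathbb R^{r+T}$ be the coordinate vector of $v_j$, padded with zeros.
3. Round the entries of $o_j$ to multiples of $p^{-3}$. Orthonormalize the result against $\hat o_1,\dots,\hat o_{j-1}$ to get $\hat o_j$.
4. Let the $j$th column of $Y_i$ be $\Xi_i\hat o_j$. Let the $j$th column of $G$ be that of $\chi(Y)$.

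Put $F=[U,u_1',\dots,u_T']$ and $O=[\hat o_1,\dots,\hat o_T]$. Then $G=\chi(\Xi O)\in\mathcal G$ and $\|FO-S\|\le1/p$. The number of possible values of $O$ is at most

$$(3p^3)^{(r+T)T}\le\exp(p^{1-c+o(1)}).$$

For each possible $O$, fix an orthogonal completion $[O,O_\perp]$ and put $Z_i^\perp=\Xi_iO_\perp$. For a *fixed* $O$, the tuples $\Xi O$ and $Z^\perp$ are standard and independent. By Lemma 10, and by the Hanson–Wright inequality over a net of the sphere, the following statements fail with probability at most $\exp(-p^{1-o(1)})$:

- **(a)** $\|\chi(\Xi O)-\Xi O\|_F\le1/\log p$.
- **(b)** $\|(Z_i^\perp)^\top wZ_j^\perp-\delta_{ij}(p^{-1}\operatorname{tr}w)I\|\le1/\log p$ for all words $w$ of length at most $\log\log p$ in $B(\chi(\Xi O))$ and its transposes.

By a union bound, (a) and (b) hold w.h.p. for the $O$ that was constructed. Also, w.h.p. $\|\Xi_i\|\le2$ and $\|Z_i'^\top U\|=o(1)$, since $Z'$ is independent of $U$. Fix any sequence of outcomes with all these properties.

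*Step 3: the certificate bounds the auxiliary solution.* Give the $p\times p$ matrices $\mathbb M_p$ the inner product $p^{-1}\operatorname{tr}a^*b$, and let

$$\mathcal H_p=\bigoplus_{\nu\ge0}(\mathbb M_p^k)^{\otimes\nu}\otimes\mathbb C^p .$$

Matrices act on the first tensor factor, and $\mathbb C^p$ is level zero. Let $\lambda_i$ tensor on the left with the identity matrix in the $i$th slot. Then $\lambda_i^*w\lambda_j=\delta_{ij}p^{-1}\operatorname{tr}w$, and $\lambda_i^*$ vanishes on level zero.

Put $F_\perp=FO_\perp$, and let $P$ be the projection of $\mathcal H_p$ onto the range of $F_\perp$ in level zero. Define

$$\ell_i=Z_i^\perp F_\perp^\top P+\lambda_i(I-P),\qquad \widetilde W_i=G_iS^\top+SG_i^\top+\Pi(\ell_i+\ell_i^*)\Pi .$$

The two terms of $\ell_i$ map into orthogonal subspaces that are invariant under matrices. So (b) implies (6). The tuple $\widetilde W$ is tame, and Lemma 11 shows that (8) holds for $X(\widetilde W)$. Hence $X(\widetilde W)\preceq(1+o(1))\widehat A$, and

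$$\langle X(\widetilde W),\rho\rangle\le(1+o(1))\,h(\widehat A)\le\mu_p+6\varepsilon+o(1).\tag{9}$$

It remains to compare $\widetilde W$ with $W^U$. Let $u$ be a unit vector in the range of $U$. Since $\|FO-S\|\le1/p$, we have $\Pi u=F_\perp F_\perp^\top u+o(1)$ and $\Pi F_\perp=F_\perp+o(1)$. By (b) for the words $I$ and $\Pi$, we have $\Pi Z_i^\perp=Z_i^\perp+o(1)$. By (a),

$$G_iS^\top+Z_i^\perp F_\perp^\top=\Xi_iF^\top+o(1).$$

Therefore, uniformly in $u$,

$$\widetilde W_iu=(\Xi_iF^\top+F\Xi_i^\top)u+o(1)=W_i^Uu+o(1),$$

where the last step uses $\|Z_i'^\top U\|=o(1)$. Lemma 6 and (9) give $\langle X(W^U),\rho\rangle\le\mu_p+C\eta+o(1)$. ∎

### A.5 Proof of Theorem 2

We use the following *extension principle*. Suppose maps $\ell_i$ with the defining properties of a Gaussian frame are given only on a finite-dimensional subspace $E\subset L^2$. Enlarge the probability space by a sequence of independent standard Gaussians. Let the $\ell_i$ send an orthonormal basis of the complement of $E$ to distinct members of this sequence. The result is a Gaussian frame, and $\ell_i^*u\in E$ for every $u$ defined on the original space.

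*Lower bound.* Fix a Gaussian frame and a fair spin $v$. Let $E$ be spanned by the variables $w(\ell+\ell^*)v_a$ and $\ell_i^*w(\ell+\ell^*)v_a$, for $w\in\mathcal W$. Let $e_1,\dots,e_r$ be an orthonormal basis of $E$. For each node, independently draw a copy of all the variables, conditionally on the type of that node.

The samples of $\ell_ie_j/\sqrt p$ form independent standard matrices $Z_i$. Let $U$ be the orthonormalization of the samples of $e_j/\sqrt p$. Let $V\in\mathbb R^{p\times q}$ hold the samples of $v$. By the law of large numbers, $\rho_0=VV^\top/p$ has leak $o_P(1)$, and $\langle X(W^U),\rho_0\rangle$ converges to the objective in (2).

We now make $\rho_0$ feasible. Project the columns of $V$ off the group indicators, which changes every row by $o_P(1)$, uniformly. Multiply by $1-\delta$ for a small fixed $\delta$. The diagonal of the resulting Gram matrix falls short of $1$ by a vector $x$ with entries in $[\delta,3\delta]$.

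Let $P_0$ project off all the type indicators. The entrywise square $P_0\circ P_0$ equals $I+O(1/p)$ in the $\ell_\infty$ operator norm. So $(P_0\circ P_0)y=x$ has a positive solution. Adding $P_0\operatorname{diag}(y)P_0$ gives a matrix $Q\in\mathcal E$ such that $Q/p$ is within $C\delta$ of $\rho_0$ in trace norm.

Part 1 of Theorem 1, with $\eta=C\sqrt\delta$ and then $\delta\to0$, gives $\liminf\mu_p\ge\varphi(\mathcal P)$.

*Upper bound.* Take $r=\lceil p^{4/5}\rceil$. By part 2 of Theorem 1, w.h.p. there are $U$ and $Q\in\mathcal E$ with leak $o(1)$ and objective at least $\mu_p-o(1)$.

We also need the following fact. For fixed $j$, w.h.p. and uniformly over $R\in\mathbb R^{r\times j}$ with orthonormal columns, the rows of $\sqrt p\,[Z_1R,\dots,Z_kR]$ within each type have an empirical law at Wasserstein-2 distance $o(1)$ from the standard Gaussian. Indeed, for a fixed $R$ this distance has mean $o(1)$ and is $O(1)$-Lipschitz in $Z$. So it exceeds a given constant with probability $e^{-\Omega(p)}$, and a net of $e^{O(r)}$ matrices $R$ suffices. Fix a sequence of outcomes with both properties.

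Fix $q$, and let $V$ have $q$ independent $N(0,Q/q)$ columns. By Markov's inequality, some realization has all of the following properties:

- $VV^\top/p$ has leak $o(1)$ and objective at least $\mu_p-Cq^{-1/2}-o(1)$;
- the rows satisfy $p^{-1}\sum_i(\|V_{i\cdot}\|^2-1)^2\le C/q$;
- the columns $V_a$ are orthogonal to the group indicators.

Put $\ell_i^{(p)}=Z_iU^\top$. Let $\mathcal F_0$ be the finite family of vectors $w(W^U)V_a$ and $\ell_i^{(p)\top}w(W^U)V_a$, for $w\in\mathcal W$. Let $\mathcal F_1$ consist of their images under the $\ell_i^{(p)}$. Pass to a subsequence along which $\mu_p$ tends to its upper limit, and along which the joint empirical law of the types and these vectors converges, together with the second moments within each type.

By Fatou's lemma, within each type the limiting second-moment matrix exceeds that of the weak limit by a positive semidefinite matrix. Add to the weak limit a centered Gaussian vector with this covariance, independent of it given the type. The resulting variables have exactly the limiting first and second moments within each type. Nothing is added to the $V_a$ or to the members of $\mathcal F_1$, whose squares are uniformly integrable.

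Let $E$ be the span of the limits of $\mathcal F_0$. Every vector in $\mathcal F_0$ is within $o(\sqrt p)$ of the range of $U$. By the Wasserstein fact, the $\ell_i^{(p)}$ therefore induce maps $\ell_i$ on $E$ with the properties of a Gaussian frame. Extend them by the extension principle.

Inner products pass to the limit, so $\ell_i^*$ sends the limit of $w(W^U)V_a$ to the limit of $\ell_i^{(p)\top}w(W^U)V_a$. The action of the $M_j$ also passes to the limit, because it is determined by the first and second moments within types. So the limit $v$ of $V$ has objective at least $\limsup\mu_p-Cq^{-1/2}$ in (2). It satisfies the parity constraints, and $\mathbb E(\|v\|^2-1)^2\le C/q$.

Finally, we make $v$ a unit vector. Normalize it, and subtract its projection onto the span of the group indicators. That projection is uniformly bounded by $\delta=Cq^{-1/2}$. Divide by $1+\delta$, and append one coordinate, with an independent random sign, that restores the unit norm. This gives a fair spin within $Cq^{-1/4}$ of $v$ in $L^2$. The operator in (2) is bounded uniformly over frames, so letting $q\to\infty$ finishes the proof. ∎

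### A.6 Proofs for Section 4

**Proof of Theorem 3.** The term of $\mathbb EA$ that involves $\Delta$ is annihilated by every $Q\in\mathcal E$, and the diagonal contributes $o(1)$ to $\Phi$. So we may replace $X$ by $\kappa/p+(A-\mathbb EA)/\sqrt d$. We compare this matrix with

$$X'=\kappa/p+\sum_{t,t'}\sqrt{\Delta(t,t')}\,P_tW_1P_{t'},$$

where $P_t$ is the coordinate projection onto type $t$.

Let $\psi(Q)$ be $-\log\det Q$, computed on the common range of the relative interior points of $\mathcal E$. Shift it so that its minimum over $\mathcal E$, attained at $Q_c$, is zero. Put

$$f(X)=\max_{Q\in\mathcal E}\{\langle X,Q\rangle-\varepsilon\psi(Q)\}.$$

Testing $(1-\varepsilon)\widehat Q+\varepsilon Q_c$ gives

$$(1-\varepsilon)p\Phi+\varepsilon\langle X,Q_c\rangle-\varepsilon p\log(1/\varepsilon)\le f(X)\le p\Phi .\tag{10}$$

In both models, $\langle X,Q_c\rangle$ has mean and variance $O(p)$.

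Let $Q$ be the maximizer defining $f(X)$, and let $E=e_ie_j^\top+e_je_i^\top$. Let $Y$ be the orthogonal projection of $Q^{1/2}EQ^{1/2}$ onto $\{Q^{-1/2}DQ^{-1/2}:D\text{ tangent to }\mathcal E\}$. By implicit differentiation, the first three derivatives of $f$ in the direction $E$ are

$$2q_{ij},\qquad\|Y\|_F^2/\varepsilon,\qquad2\operatorname{tr}Y^3/\varepsilon^2 .$$

Since $Q$ has unit diagonal, $\|Y\|_F\le2$.

Summed over all off-diagonal entries, the absolute differences between the variances in the two models are $o(p)$, and so are the centered absolute third moments. Lindeberg's replacement argument gives $\mathbb Ef(X)-\mathbb Ef(X')=o(p)$. By the Efron–Stein inequality, $f(X)$ and $f(X')$ have variance $O(p)$. Letting $\varepsilon\to0$ in (10) shows that the two SDP values have the same limit.

For $X'$, the objective in (2) is $\mathbb E[\kappa(t,t')\langle v,v'\rangle]+2\mathbb E\langle v,\zeta\rangle$. Here, on the event that the type is $t$,

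$$\zeta_a=\sum_{t'}\sqrt{\Delta(t,t')}\;\ell_1(\mathbf 1_{t'}v_a).\tag{11}$$

This vector has the stated conditional law.

Conversely, take an admissible law of $(t,v,\zeta)$. Draw Gaussians, independent of $t$, whose covariance is the Gram matrix of the variables $\mathbf 1_{t'}v_a$. Use them in place of $\ell_1(\mathbf 1_{t'}v_a)$ to define $\zeta$ by (11). Then draw $v$ from its conditional law given $(t,\zeta)$. The extension principle produces a frame with the same objective. ∎

**Proof of Theorem 4.** By the matrix Bernstein inequality, $\|A-\mathbb EA\|/d\to0$ in probability. So we may replace $\Theta^{-1/2}$ by $\Sigma^{1/2}=I+\kappa_1/p$, where $I+\kappa_1$ is the operator square root of $I+\kappa$.

Work in dimension $p+n$, with $n$ extra coordinates of a new type that belongs to no group. Let $P_1$ and $P_2$ project onto the old and new coordinates. The sample covariance matrix has the law of

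$$\tfrac{p+n}n\,\Sigma^{1/2}P_1W_1P_2W_1P_1\Sigma^{1/2},$$

so Theorem 2 applies.

Normalize the measure on the old types, and the measure on the new type, to have mass one. A frame then induces isometries $\ell'$ from the old $L^2$ space to the new one, and $\ell''$ in the other direction. Each has a centered Gaussian range that is independent of the type. Every such pair arises from a frame, by using fresh Gaussians for the two remaining blocks. After multiplication by $(p+n)/p$, the objective in (2) becomes

$$\sum_a\|\ell'\Sigma^{1/2}v_a+\sqrt\gamma\,\ell''^*v_a\|^2 .$$

Here we used that $\ell''^*$ annihilates $\Sigma^{1/2}v_a-v_a$, which is a function of the type.

Let $f_1,\dots,f_j$ be an orthonormal basis of the span of the vectors $\ell'\Sigma^{1/2}v_a$ and $\ell''^*v_a$. Put $g=\ell''f$, and let $\Gamma$ hold the coordinates of the $\ell'\Sigma^{1/2}v_a$. The objective equals $\|\Gamma+\sqrt\gamma\,\mathbb E[gv^\top]\|_F^2$.

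Conversely, given $(v,g,\Gamma)$, let $f$ be a standard Gaussian vector on the new space. Set $\ell'\Sigma^{1/2}v=\Gamma^\top f$ and $\ell''f=g$, and extend both maps with fresh Gaussians. ∎

**Proof of Corollary 5.** For a function $f$ of the type, put

$$\mathcal B(f)=\mathbb E[\kappa(t,t')f(t)f(t')]-\mathbb E[\omega f^2].$$

Let $\varphi$ be the limiting value. Set $(\varphi_0,\alpha)=(2\,\mathbb E\omega,\,1)$ for the known graph, and $(\varphi_0,\alpha)=((1+\sqrt\gamma)^2,\,1+\sqrt\gamma)$ for the unknown graph.

*Upper bound on $\varphi$.* Let $\bar v=\mathbb E[v\mid t]$, whose coordinates satisfy the parity constraints. In Theorem 3, the Cauchy–Schwarz inequality gives

$$2\,\mathbb E[\langle v,\zeta\rangle\mid t]\le2\omega\sqrt{1-\|\bar v\|^2}\le2\omega-\omega\|\bar v\|^2.$$

In Theorem 4, put $R=\mathbb E[gv^\top]$. Bessel's inequality gives $\|R\|_F^2\le1-\mathbb E\|\bar v\|^2$, and

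$$\|\Gamma+\sqrt\gamma R\|_F^2\le(1+\sqrt\gamma)\big(\|\Gamma\|_F^2+\sqrt\gamma\,\|R\|_F^2\big).$$

So in both cases the objective is at most

$$\varphi_0+\alpha\sum_a\mathcal B(\bar v_a).\tag{12}$$

*Lower bound on $\varphi$.* Let $f$ satisfy the parity constraints, and let $\varepsilon$ and $s$ be small. Take a standard Gaussian vector $(g_0,g_1)\in\mathbb R\times\mathbb R^q$, independent of $t$. Let $\hat g$ be a bounded odd function of $g_0$ with unit variance and $\mathbb E[\hat gg_0]\ge1-\varepsilon^4$. Set

$$x=\sqrt s\,\Big(\varepsilon f+\sqrt{1-\varepsilon^2f^2}\;\hat g\Big),\qquad v=\Big(x,\ \sqrt{1-x^2}\,\frac{g_1}{\|g_1\|}\Big).$$

This is a fair spin, and $\mathbb E[vv^\top\mid t]=\operatorname{diag}(s,\frac{1-s}qI_q)$. In Theorem 3, take $\zeta=\omega\cdot(\sqrt s\,g_0,\sqrt{(1-s)/q}\,g_1)$. In Theorem 4, take $g=(g_0,g_1)$ and $\Gamma$ diagonal and positive. In both cases, a Taylor expansion gives the objective

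$$\varphi_0+\alpha s\varepsilon^2\mathcal B(f)+O(s\varepsilon^4)+O_\varepsilon(s^2)+O(1/q).$$

Hence $\varphi\ge\varphi_0$ always. If $\Lambda>1$, choose $f$ with $\mathcal B(f)>0$, then $\varepsilon$, then $s$, then $q$, to get $\varphi>\varphi_0$.

*The case $\Lambda<1$.* Add to $X$ the kernel $\delta\mathbf 1\{t=t'\}/p$ for a small $\delta>0$. By (12), the limiting value is still $\varphi_0$. The optimal value increases by at least $\delta\mathcal O$, so $\mathcal O\to0$.

*The case $\Lambda>1$.* Let $X_0$ be $X-\kappa/p$ for the known graph, and the whitened sample covariance matrix for the unknown graph. The SDP value of $X_0$ tends to $\varphi_0$. Up to $o_P(1)$, the matrix $X-X_0$ is bounded and has zero compression to the complement of the type indicators. Therefore

$$\varphi-\varphi_0\le p^{-1}\langle X-X_0,\widehat Q\rangle+o_P(1)\le C\sqrt{\mathcal O}+o_P(1).\qquad∎$$
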